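# Sums of Squares Representation of Random Forms by the Alternating Direction Augmented Lagrangian Method in a Bounded Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a normalized Gaussian form of fixed degree $2d\ge4$ in $n$ variables. We prove that, for every $\gamma$ above an explicit constant $\gamma_d$, the alternating direction augmented Lagrangian (ADAL) method finds an exact sum of squares (SOS) representation of $f+\gamma\|x\|^{2d}$ in a number of iterations independent of $n$, with probability tending to one. The iteration is unmodified. It is run in exact arithmetic, in the scaled monomial basis, from an explicit positive definite initial point. The range of $\gamma$ is optimal: below $\gamma_d$ the form is not an SOS, with probability tending to one. For quartics, $\gamma_2\approx0.876$. The proof rests on deterministic conditions for a dimension-free convergence rate. These also give termination in $O(\log N)$ iterations for $N\times N$ feasibility problems with Gaussian constraints, when the number of constraints is at most a fixed fraction below one half of the dimension and the relative margin of strict feasibility is fixed.

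**Key words.** Sums of squares, Random forms, Semidefinite programs, Alternating direction augmented Lagrangian methods, Finite termination.

**AMS Classification.** 90C22, 90C25, 60B20.

## 1 Introduction

Writing a polynomial as a sum of squares (SOS) certifies its nonnegativity, and amounts to finding a feasible point of a semidefinite program (SDP) [15]. For a form of degree $2d$ in $n$ variables, the matrix has order $\Theta(n^d)$ and there are $\Theta(n^{2d})$ constraints. Problems of this size call for first-order methods, which are normally expected to return only approximate solutions.

Komeiji, Kim and Yamashita [13] found that the alternating direction augmented Lagrangian (ADAL) method [19] often stops at an exact solution. On a family of dense quartics it took between 9 and 16 iterations while the number of constraints grew from 126 to over 22 million. They gave a condition on an iterate that forces termination, and a condition on the initial point that forces termination in two iterations. Their experiments suggest that a few iterations suffice whenever the strictly feasible region is not too small. Their conditions leave open whether, and how soon, a suitable iterate appears.

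The ADAL method is an instance of Douglas–Rachford splitting. Finite termination under strict feasibility was proved by Spingarn [18] for linear inequalities, and by Bauschke, Dao, Noll and Phan [3] for an affine subspace with a polyhedron and for a hyperplane with an epigraph; see also [2]. For SDPs, local linear convergence is known under strict complementarity [10, 12]. These results do not bound the time to exact termination for an SOS problem.

Our main purpose is to prove such a bound, independent of the size of the problem, for random forms. As in [13], we add a positive multiple of a fixed polynomial and consider $p_\gamma=f+\gamma\|x\|^{2d}$, where $f$ is a normalized Gaussian form. Theorem 4.1 gives a constant $\gamma_d$ with the following two properties, each holding with probability tending to one as $n\to\infty$.

- If $\gamma>\gamma_d$, the ADAL method, in the scaled monomial basis and from the initial point (2) below, terminates exactly within $K(d,\gamma)$ iterations.
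- If $\gamma<\gamma_d$, no SOS representation exists.

For quartics $\gamma_2\approx0.876$, whereas the two-iteration condition of [13], for a fixed multiple of the identity as initial point, fails for every $\gamma<2$. We also obtain a bound logarithmic in the matrix size for SDPs with Gaussian constraints (Corollary 3.4).

The proof compares two geometric sequences. The reflection of the $k$th iterate in the affine constraints is positive definite, with smallest eigenvalue at least $2^{1-k}$. The method must therefore stop if its error decays faster than $2^{-k}$ in operator norm. We show that, after a delay independent of $n$, the error decays like $5^{-k}$ in a normalized Frobenius norm. Gaussian concentration then converts this into an operator norm estimate that is still good enough.

The order of magnitude of the SOS threshold for random tensors is known [6]; see [7] for the related volume estimates. We need its exact value to show that the termination result is optimal. For that part we adapt the idea of Potechin and Xu [17] and de la Cerda, Potechin, Tulsiani and Xu [9], who solve other random SDPs by iterating orthogonal polynomials of graph matrices.

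Section 2 describes the method and the SOS problem. Section 3 gives deterministic conditions for fast convergence. Section 4 treats random forms, and Section 5 concludes. Two lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Semidefinite feasibility problems

Let $\mathbb S^N$ be the space of real symmetric matrices of order $N$. We write $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms, and $E=E_+-E_-$ for the decomposition into positive and negative parts. A Lipschitz function $\varphi$ satisfies $\|\varphi(E)-\varphi(F)\|_F\le\mathrm{Lip}(\varphi)\|E-F\|_F$ on $\mathbb S^N$.

We seek $X\succeq O$ with $\mathcal A(X)=b$, where $\mathcal A:\mathbb S^N\to\mathbb R^m$ is linear and onto. Put
$$\mathcal P=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}\mathcal A,\qquad \mathcal Q=\mathrm{Id}-\mathcal P,\qquad B=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}b .$$
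Then $\mathcal P$ and $\mathcal Q$ are orthogonal projections, and the constraint reads $\mathcal PX=B$.

### 2.2 Alternating direction augmented Lagrangian methods

We take the cost matrix to be zero; the auxiliary $1\times1$ block used in [13] does not affect the other iterates. The penalty parameter only rescales the dual variables, so we set it to 1. After elimination of the multiplier $y$, the ADAL method is
$$Z_{k+1}=B+\mathcal QX_k-\mathcal PS_k,\qquad X_{k+1}=(Z_{k+1})_+,\qquad S_{k+1}=(Z_{k+1})_- .\tag{1}$$
If $S_k=S_{k+1}=O$, then $X_{k+1}$ is feasible and all later iterates equal $(X_{k+1},O)$. We then say that the method *terminates*. It accepts any $X_0,S_0\succeq O$, and we choose
$$X_0=S_0=I+B_- .\tag{2}$$

### 2.3 Sums of squares representations of forms

Fix $d\ge2$. Let $\mathrm{Sym}^d\subset(\mathbb R^n)^{\otimes d}$ be the space of symmetric tensors, of dimension $N=\binom{n+d-1}{d}$. Its identity operator is $I$. We extend operators on $\mathrm{Sym}^d$ by zero and view them also as tensors of order $2d$.

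A form $p$ of degree $2d$ is an SOS if and only if $p(x)=(x^{\otimes d})^TXx^{\otimes d}$ for some $X\succeq O$ on $\mathrm{Sym}^d$. This is the usual coefficient-matching SDP for the scaled monomials $\sqrt{d!/\beta!}\,x^\beta$, $|\beta|=d$. Here $\mathcal P$ averages over all permutations of the $2d$ indices, and $B$ is the symmetric tensor of $p$. The fraction of permutations that preserve or exchange the sets of row and column indices is
$$\alpha=2\Big/\binom{2d}{d}\le\frac13 .\tag{3}$$

For $0\le j\le d/2$, let $\Pi_j$ project onto the forms $\|x\|^{2j}h$ with $h$ harmonic of degree $d-2j$. The range of $\Pi_0$ consists of the traceless tensors and has dimension $N(1-o(1))$. Every symmetric matrix commuting with the orthogonal group $O(n)$ is a combination of the $\Pi_j$.

The symmetric tensor of $\|x\|^{2d}$ is $J=\mathcal PI$, and
$$J=w\sum_j\binom{n/2+d-1}{j}\Pi_j,\qquad w=\frac{d!}{(2d-1)!!}.\tag{4}$$
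This follows by integration in polar coordinates from $J=\mathbb E\,\xi^{\otimes2d}/(2d-1)!!$, with $\xi$ standard Gaussian, and from
$$\nabla^2(\|x\|^{2j}h)=2j(n+2\deg h+2j-2)\|x\|^{2j-2}h.\tag{5}$$
An $O(n)$-invariant matrix in the range of $\mathcal P$ is a multiple of $J$.

## 3 Fast convergence

We will apply the results of this section to a limit of matrix problems, so we state them in a real Hilbert space $\mathcal H$. Let $\mathcal P$ be an orthogonal projection, $\mathcal Q=\mathrm{Id}-\mathcal P$ and $B=\mathcal PB$. Let $\mathcal K$ be a closed convex cone with $\langle E,F\rangle\ge0$ for $E,F\in\mathcal K$, and write $E\succeq F$ for $E-F\in\mathcal K$. We consider sequences $X_k,S_k\in\mathcal K$ such that
$$Z_k:=X_k-S_k=B+\mathcal QX_{k-1}-\mathcal PS_{k-1},\qquad\langle X_k,S_k\rangle=0\qquad(k\ge1).$$

The first lemma combines two familiar facts. Reflection in an affine constraint exchanges the two orders of Douglas–Rachford splitting [5], and reflection in a self-dual cone lands in the cone [4].

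**Lemma 3.1.** *Let $R_k=Z_k+2\mathcal PS_{k-1}$. For $k\ge1$ we have $R_{k+1}=\frac12(R_k+X_k+S_k)$, and hence*
$$Z_{k+1}\succeq2^{-k}R_1+\tfrac12S_k-2\mathcal PS_k.\tag{6}$$
*For the initial point (2), $R_1=I+B_+$.*

*Proof.* Since $\mathcal PX_k=B-\mathcal PS_{k-1}+\mathcal PS_k$,
$$\tfrac12(R_k+X_k+S_k)=X_k+\mathcal PS_{k-1}=B+\mathcal QX_k+\mathcal PS_k=R_{k+1}.$$
Induction gives (6). For (2), $R_1=B+X_0$. □

**Assumption 3.2.** There are $J\in\mathcal K$ with $\|J\|\le1$, a number $\alpha\in[0,\frac12)$ and positive numbers $\delta,\Delta,C_0$ such that:

(i) $R_1\in\mathcal K$.

(ii) Some $X^*$ satisfies $\mathcal PX^*=B$, $X^*\succeq\delta J$ and $\|Z_1-X^*\|\le\Delta$.

(iii) For all $E,F\in\mathcal K$,
$$\langle F,\mathcal PE\rangle\le\alpha\langle F,E\rangle+C_0\big(\|F\|\langle J,E\rangle+\langle J,F\rangle\|E\|\big).$$

The size $\delta$ of the strictly feasible region turns out to affect only an initial delay, and not the rate.

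**Theorem 3.3.** (Conditions for a dimension-free rate) *Let Assumption 3.2 hold. Put $\kappa=\max\{2,\Delta/\delta\}$ and $\rho_0=\max\{0,2\alpha-\frac12\}$. For every $\rho\in(\rho_0,1)$,*
$$\|S_k\|\le2\Delta\,\rho^{\,k-K_0}\quad(k\ge1),\qquad K_0\le C\kappa^{36},$$
*where $C$ depends only on $\alpha$, $C_0$ and $\rho$.*

*Proof.* Constants depend only on $\alpha,C_0,\rho$. Put $s_k=\|S_k\|$ and $h_k=\langle J,S_k\rangle\ge0$.

*Step 1: $h_k$ controls $s_k$.* Take the inner product of (6) with $S_{k+1}$. By (i) and (iii),
$$s_{k+1}^2\le\rho_0s_{k+1}s_k+2C_0(s_{k+1}h_k+h_{k+1}s_k).$$
Fix $\rho_1\in(\rho_0,\rho)$. If $s_{k+1}>\rho_1s_k$, divide by $s_{k+1}$. In either case we get $s_{k+1}\le\rho_1s_k+C(h_k+h_{k+1})$. Summing gives
$$\sum_{k=a}^{b-1}t^ks_k\le C_1\Big(t^as_a+\sum_{k=a}^{b-1}t^kh_k\Big)\qquad(1\le a<b,\ \ 1\le t\le1/\rho).\tag{7}$$

*Step 2: a slow linear rate.* If $\mathcal PY=B$, then
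$$Z_{k+1}-Y=\mathcal Q(X_k-Y)-\mathcal PS_k,\qquad Z_k-Z_{k+1}=\mathcal P(X_k-Y)-\mathcal QS_k.$$
These two vectors have inner product $\langle Y,S_k\rangle$, so
$$\|Z_k-Y\|^2-\|Z_{k+1}-Y\|^2\ge2\langle Y,S_k\rangle.\tag{8}$$
With $Y=X^*$ this shows $\sum h_k<\infty$, and then $\sum s_k<\infty$ by (7).

We have $\mathcal QZ_{k+1}=\mathcal QZ_k+\mathcal QS_k$ and $\mathcal PZ_{k+1}=B-\mathcal PS_k$. Hence $Z_k$ and $X_k$ converge to a feasible point, denoted from now on by $Y$. With $\Lambda_k=\sum_{j\ge k}S_j$,
$$Z_k-Y=-\mathcal PS_{k-1}-\mathcal Q\Lambda_k,\qquad X_k-Y=\mathcal P(S_k-S_{k-1})-\mathcal Q\Lambda_{k+1}.\tag{9}$$
By (8), $e_k=\|Z_k-Y\|$ is nonincreasing and $e_1\le2\Delta$. The identity $e_k^2=\|X_k-Y\|^2+s_k^2+2\langle Y,S_k\rangle$ gives
$$s_k\le e_k,\qquad\langle Y,S_k\rangle=\langle Y-X_k,S_k\rangle\le e_ks_k.\tag{10}$$

Summing (8) for $X^*$ yields
$$2\delta\sum_{j\ge k}h_j\le\|Z_k-X^*\|^2-\|Y-X^*\|^2\le2\Delta e_k.$$
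Thus $\sum_{j\ge k}s_j\le C\kappa e_k$ by (7). Summing (8) for $Y$ yields $\langle Y,\Lambda_{k+1}\rangle\le e_{k+1}^2/2$. Therefore, by (9),
$$0\le\langle\Lambda_{k+1},X_k\rangle\le\tfrac12e_{k+1}^2+C\kappa e_{k+1}(s_k+s_{k-1})-(e_{k+1}^2-s_k^2).$$
It follows that
$$e_{k+1}\le C\kappa(s_k+s_{k-1}),\qquad\sum_{j\ge k}e_j\le He_k,\qquad e_{k+j}\le H\exp(-j/H)\,e_k,\tag{11}$$
where $H=C\kappa^2$. We take $H$ large enough that $H\ge\max\{2,1/\rho\}$ and $1/(2H)\le\lambda_1:=\log(1/\rho)$.

*Step 3: a weighted inequality.* Fix $t$ with $\log t\in[1/(2H),\lambda_1]$, and put
$$x_k=t^ke_k,\qquad\mathcal M=(t-1)\mathcal P+\frac{\mathcal Q}{t-1},\qquad E_k=\mathcal PS_{k-1}-\frac{\mathcal Q\Lambda_k}{t-1}.$$
The spectrum of $\mathcal M$ lies in $[1/(2H),2H]$. By (9), $\|E_k\|\le2He_k$ and
$$X_k-Y+\mathcal MS_k=tE_{k+1}-E_k .$$

Let $\mathcal C_b$ be the closed convex cone generated by $\{S_j:j\ge b\}$. For a nonnegative combination $F=\sum c_jS_j$ we have $c_js_j\le\|F\|$. Hence (10) and (11) give $\langle F,Y\rangle\le H\|F\|e_b$ on $\mathcal C_b$. Multiply the last display by $t^k$, sum, and use $\langle F,X_k\rangle\ge0$:
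$$\sum_{k=a}^{b-1}t^k\langle F,\mathcal MS_k\rangle\le4H^2\|F\|(x_a+x_b)\qquad(F\in\mathcal C_b).\tag{12}$$

Testing against a vector in the cone generated by the steps goes back to Spingarn [18, 3]. We choose the minimizer $F_b$ of $\frac12\langle F,\mathcal MF\rangle-\langle J,F\rangle$ over $\mathcal C_b$, and denote the minimum by $-\omega_b$. The optimality conditions give
$$\|F_b\|\le2H,\qquad0\le\omega_b\le H,\qquad\langle F_b,\mathcal MS_k\rangle\ge h_k\quad(k\ge b).$$
The cones are nested. So $\omega_b$ is nonincreasing, and strong convexity gives $\|\mathcal M(F_a-F_b)\|^2\le4H(\omega_a-\omega_b)$ for $a<b$.

Call $[a,b]$ *quiet for $t$* if $\omega_a-\omega_b\le1/(16C_1^2H)$. In that case $\langle F_b,\mathcal MS_k\rangle\ge h_k-s_k/(2C_1)$ for $k\ge a$. Now (7) and (12) bound $\sum_{k=a}^{b-1}t^ks_k$ by $CH^3(x_a+x_b)$, and (11) gives
$$\sum_{k=a}^bx_k\le D(x_a+x_b)\tag{13}$$
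for an integer $D$ with $H\le D\le CH^4$, independent of $t$.

Let $\ell=4D^2$, and suppose that $[c-\ell,c+\ell]$ is quiet. Its subintervals are quiet too. The sums $\Sigma_i=\sum_{|k-c|\le i}x_k$ therefore satisfy $\Sigma_i\le D(\Sigma_i-\Sigma_{i-1})$ for $1\le i\le\ell$. Consequently
$$x_c\le D\exp(-\ell/D)(x_{c-\ell}+x_{c+\ell})\le\exp\!\Big(-\frac{\ell}{2D}\Big)\max\{x_{c-\ell},x_{c+\ell}\}.\tag{14}$$

*Step 4: counting slow blocks.* For $i\ge1$ let $r_i=\ell^{-1}\log(e_{i\ell}/e_{(i+1)\ell})$, with $r_i=\infty$ if the denominator vanishes. By (11), $r_i\ge1/(2H)$. Call $i$ *slow* if $r_i\le\lambda_1$.

Choose a grid of $O(D)$ values of $\log t$ in $[1/(2H),\lambda_1]$, containing the endpoints and of mesh at most $1/(4D)$. Call $i$ *exceptional* if $[i\ell,(i+2)\ell]$ fails to be quiet for some grid value. For each $t$ the total decrease of $\omega$ is at most $H$. Hence there are $O(DH^2)$ exceptional indices.

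Suppose $i$ is slow and not exceptional. Take a grid value with $r_i\le\log t\le r_i+1/(4D)$, and let $c=(i+1)\ell$. Then $x_c\ge x_{c-\ell}>0$, so (14) forces $x_{c+\ell}\ge\exp(\ell/(2D))x_c$. This means
$$r_{i+1}\le\log t-\frac1{2D}\le r_i-\frac1{4D}.$$
Since the $r_i$ are positive, each slow index is within $O(D)$ places of an exceptional one. Thus $O(D^2H^2)$ blocks are slow, and every other block reduces $e_k$ by the factor $\rho^\ell$. The theorem follows with $K_0=O(\ell D^2H^2)=O(H^{18})$. □

**Corollary 3.4.** (Gaussian constraints) *Fix $\alpha<1/2$. Let $\mathcal A$ consist of $m\le\alpha N(N+1)/2$ independent standard Gaussian elements of $\mathbb S^N$. With probability tending to one, the following holds for all $b$ and $\delta>0$. If some feasible $X^*$ satisfies $X^*\succeq\delta I$ and $\|X^*\|_F\le\sqrt N$, then (1)–(2) terminates within $C_\alpha(\delta^{-36}+\log N)$ iterations.*

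*Proof.* Use $\langle E,F\rangle=\mathrm{Tr}(EF)/N$ and $J=I$. Conditions (i) and (ii) hold with $\Delta=3$.

Let $\alpha'=2m/(N(N+1))\le\alpha$. For a fixed unit $E$, concentration on the sphere shows that $|\langle E,\mathcal PE\rangle-\alpha'|>u$ has probability at most $2\exp(-cN^2u^2)$. Unit matrices of rank at most $r$ have nets of size $\exp(CNr)$ [8]. The usual net argument and polarization give, with probability tending to one,
$$|\langle F,(\mathcal P-\alpha')E\rangle|\le C\sqrt{r/N}\,\|F\|\|E\|$$
for all $r$ and all $E,F$ of rank at most $r$.

For $F\succeq O$, order the eigenvalues decreasingly and let $F_i$ be the part with indices $2^i,\dots,2^{i+1}-1$. Then $\sum_i\sqrt{2^i/N}\|F_i\|\le2\langle I,F\rangle$. Split $E\succeq O$ in the same way. Applying the display to the pairs $(F_i,\sum_{j\le i}E_j)$ and $(\sum_{i<j}F_i,E_j)$ proves (iii).

Take $\rho\in(\rho_0,\frac12)$. By (6) and Theorem 3.3,
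$$Z_{k+1}\succeq\big(2^{-k}-12\sqrt N\rho^{k-K_0}\big)I.$$
The right side is positive definite for all $k\ge C(K_0+\log N)$. □

## 4 Sums of squares of random forms

### 4.1 The main theorem

Let $G\in(\mathbb R^n)^{\otimes2d}$ have independent standard Gaussian entries, and put
$$f(x)=\sqrt{\frac{(2d)!}{d!\,n^d}}\ \sum G_{i_1\dots i_{2d}}x_{i_1}\cdots x_{i_{2d}},\qquad p_\gamma(x)=f(x)+\gamma\|x\|^{2d}.$$
This is the Kostlan ensemble. If $T$ is the symmetric tensor of $f$, then $B=T+\gamma J$. From now on $\alpha$ and $J$ are given by (3) and (4), and "whp" means with probability tending to one as $n\to\infty$.

Let $\sigma$ be the semicircle law, with density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. The integral $\int x(x-\theta)_+d\sigma$ decreases from 1 to 0 as $\theta$ goes from $-2$ to $2$. Define $\theta$ and $\gamma_d$ by
$$\int x(x-\theta)_+\,d\sigma=\alpha,\qquad\gamma_d=\left(\frac{1-\alpha}{\alpha}\cdot\frac{\int(x-\theta)_+\,d\sigma}{\int(\theta-x)_+\,d\sigma}\right)^{1/2}.\tag{15}$$
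For $d=2$ this gives $\theta\approx0.401$ and $\gamma_2\approx0.876$.

**Theorem 4.1.** (Termination in a bounded number of iterations) *Fix $d\ge2$ and $\gamma\in\mathbb R$.*

(a) *If $\gamma>\gamma_d$, there is $K=K(d,\gamma)$ such that whp the method (1)–(2), applied to the SDP of Section 2.3, terminates within $K$ iterations at an exact SOS representation of $p_\gamma$. Moreover, $K=O((\gamma-\gamma_d)^{-36})$ as $\gamma\downarrow\gamma_d$.*

(b) *If $\gamma<\gamma_d$, then whp $p_\gamma$ is not an SOS.*

For the SOS constraints, condition (iii) cannot hold on all matrices with a constant independent of $n$, because $\mathcal P$ fixes the rank-one Gram matrix of $x_1^{2d}$. We will show that it holds in the limit on the matrices that the method can generate from $T$.

### 4.2 Conditions for fast convergence

For a sequence $E=(E_n)$ of random matrices, put
$$\|E\|^2=\limsup_{n\to\infty}\mathbb E\|E_n\|_F^2/N.$$
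The Chebyshev polynomials $q_0=1$, $q_1=x$, $q_{j+1}=xq_j-q_{j-1}$ are orthonormal for $\sigma$. We write $\varphi_j=\int\varphi q_j\,d\sigma$. Piecewise linear functions are understood to be continuous, with finitely many pieces.

**Lemma 4.2.** *There is a linear space of sequences of random symmetric matrices, called regular, which contains $I$ and $T$ and is closed under $\mathcal P$ and under piecewise linear functions. The limit $\langle E,F\rangle=\lim\mathbb E\,\mathrm{Tr}(E_nF_n)/N$ exists on it. The associated Hilbert space, to which these maps extend by continuity, is an orthogonal sum $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ such that:*

(a) *$\mathcal H_0$ is spanned by the regular sequences $n^j\Pi_j$, and $T$ is a unit vector of $\mathcal H_1$.*

(b) *$(\mathcal P-\alpha)\mathcal H_2\subset\mathcal H_1$.*

(c) *For unit vectors $X,X'\in\mathcal H_1$ and piecewise linear $\varphi$,*
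$$\varphi(X)-\varphi_0I-\varphi_1X\in\mathcal H_2,\qquad\langle\varphi(X),\varphi(X')\rangle=\sum_j\varphi_j^2\langle X,X'\rangle^j .$$

*Proof.* The proof is in Appendix A. □

In $\mathcal H$ we have $I=\Pi_0$. By (4), $J$ is a combination of the orthogonal nonzero vectors $n^j\Pi_j$ with positive coefficients, and $\langle J,J\rangle=\langle I,J\rangle=w\le1$.

Let $\mathcal K$ be the closure of the set of positive semidefinite regular sequences. A regular $E$ belongs to $\mathcal K$ exactly when $\|E_-\|=0$. The iterates of (1)–(2) are regular, so they define sequences in $\mathcal H$ as in Section 3, and condition (i) holds.

**Lemma 4.3.** *For $X\in\mathcal H_1$ we have $\pm X\preceq2\|X\|I$. Condition (iii) holds in $\mathcal H$, with $C_0$ depending only on $d$.*

*Proof.* The first claim is Lemma 4.2(c) for $\varphi(x)=(2\pm x)_-$, all of whose coefficients vanish.

Let $E=E_0+E_1+E_2\in\mathcal K$ with $E_i\in\mathcal H_i$. The numbers $\langle n^j\Pi_j,E\rangle$ are nonnegative, so each is at most $C\langle J,E\rangle$. This bounds $\|E_0\|$. Also
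$$\|E_1\|^2=\langle E,E_1\rangle\le2\|E_1\|\langle I,E\rangle.$$
Hence $\|E-E_2\|\le C_0\langle J,E\rangle$. For $E,F\in\mathcal K$, Lemma 4.2(b) gives
$$\langle F,(\mathcal P-\alpha)E\rangle=\langle F,(\mathcal P-\alpha)(E-E_2)\rangle+\langle F-F_2,(\mathcal P-\alpha)E_2\rangle,$$
and (iii) follows. □

### 4.3 The size of the strictly feasible region

**Lemma 4.4.** *For $\gamma>\gamma_d$, condition (ii) holds in $\mathcal H$ with $\delta=\gamma-\gamma_d$ and $\Delta=C_d(1+\gamma)$.*

*Proof.* Write $\varphi(x)=(x-\theta)_+=\varphi_0+\alpha x+\psi(x)$. By (15), $\psi_0=\psi_1=0$. Put
$$\nu=\varphi_0+\theta=\int(\theta-x)_+d\sigma,\qquad a=\sqrt{\frac{\varphi_0\nu}{\alpha(1-\alpha)}} .$$
Since $\int\varphi^2d\sigma=\alpha-\theta\varphi_0$, we have
$$\int\psi^2d\sigma=\alpha(1-\alpha)(1-a^2),\qquad\gamma_d=\frac{\varphi_0}{\alpha a}=\frac{(1-\alpha)a}{\nu}.\tag{16}$$
Consider the map
$$\Phi(X)=aT-\frac{(\mathcal P-\alpha)\psi(X)}{\alpha(1-\alpha)}.\tag{17}$$
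For $E\in\mathcal H_2$, Lemma 4.2(b) gives $\langle E,\mathcal PE\rangle=\alpha\|E\|^2$, and hence $\|(\mathcal P-\alpha)E\|^2=\alpha(1-\alpha)\|E\|^2$. Also $\langle T,(\mathcal P-\alpha)E\rangle=(1-\alpha)\langle T,E\rangle=0$. By (16), $\Phi$ maps the unit sphere of $\mathcal H_1$ into itself.

We show that it is a contraction there. The divided difference of $q_j$ is $\sum_{i+l=j-1}q_i(x)q_l(y)$. By polynomial approximation, the divided difference $g(x,y)=(\varphi(x)-\varphi(y))/(x-y)$ has coefficient $\varphi_{i+l+1}$ against $q_i(x)q_l(y)$. We have $0\le g\le1$, strictly when $x<\theta<y$. Therefore
$$\sum_jj\varphi_j^2=\iint g^2\,d\sigma\,d\sigma<\iint g\,d\sigma\,d\sigma=\alpha,$$
that is, $\sum_{j\ge2}j\varphi_j^2<\alpha(1-\alpha)$. For unit $X,X'\in\mathcal H_1$ with inner product $r$,
$$\|\psi(X)-\psi(X')\|^2=2\sum_{j\ge2}\varphi_j^2(1-r^j)\le\Big(\sum_{j\ge2}j\varphi_j^2\Big)\|X-X'\|^2 .$$
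So $\Phi$ is a contraction and has a fixed point $\Xi$.

Applying $\mathcal P$ to $\Xi=\Phi(\Xi)$ gives $\mathcal P(\alpha\Xi+\psi(\Xi))=\alpha aT$. Thus $\mathcal P\varphi(\Xi)=\alpha a(T+\gamma_dJ)$. Take
$$X^*=\frac{\varphi(\Xi)}{\alpha a}+(\gamma-\gamma_d)J .$$
Both $\|X^*\|$ and $\|Z_1\|$ are at most a constant times $1+\gamma$. □

### 4.4 Exact termination

The norm of $\mathcal H$ cannot detect finitely many bounded negative eigenvalues, and a single one prevents termination. The next lemma controls them.

Call $Z=Z(T)$ *$L$-tame* if it is symmetric, $O(n)$-equivariant and $L$-Lipschitz in the Frobenius norm, with $L$ independent of $n$. Let $\lambda_0(Z)$ be the smallest eigenvalue of its compression to the range of $\Pi_0$.

**Lemma 4.5.** *Let $Z$ be $L$-tame. The following conclusions hold whp, with $C$ depending only on $d$.*

(a) *$\|Z-\mathbb EZ\|_{op}\le CL$.*

(b) *If $\mathbb EZ\succeq cJ$ for a fixed $c>0$ and all large $n$, then $\lambda_{\min}(Z)\ge\min\{\lambda_0(Z),1\}-o(1)$.*

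(c) *If $\eta>0$ and $\|(Z-2\eta I)_-\|\le\varepsilon$, then*
$$\big\|\Pi_0\big((\mathcal P-\alpha)Z_-\big)\Pi_0\big\|_{op}\le C(1+L/\eta)\varepsilon+o(1).$$

*Proof.* The proof is in Appendix B. □

*Proof of Theorem 4.1(a).* By (3), $\rho_0\le1/6$. Lemmas 4.3 and 4.4 allow us to apply Theorem 3.3 with $\rho=1/5$:
$$s_k=\|S_k\|\le2\Delta\,5^{K_0-k}.$$

The matrix $Z_1=B+(\mathcal Q-\mathcal P)X_0$ is 2-tame. For $k\ge1$,
$$Z_{k+1}=B+\tfrac12\big(Z_k+(\mathcal Q-\mathcal P)|Z_k|\big),$$
so $Z_k$ is $(k+1)$-tame. Since $R_1\succeq I$, inequality (6) gives $\|(Z_k-2^{1-k}I)_-\|\le2s_{k-1}$ for $k\ge2$. Lemma 4.5(c) with $\eta=2^{-k}$ yields, whp,
$$\big\|\Pi_0\big((\mathcal P-\alpha)S_k\big)\Pi_0\big\|_{op}\le Ck2^ks_{k-1}+o(1).\tag{18}$$
Because $4/5<1$, there is $K_1=O(K_0+\log(2+\Delta))$ such that, for all $k\ge K_1$,
$$Ck2^ks_{k-1}\le2^{-k-3},\qquad 2s_k/w\le\gamma2^{-k-1}.$$

Fix $k\ge K_1$. We have $\mathbb ER_1\succeq\mathbb EB=\gamma J$. The matrix $\mathcal P\,\mathbb ES_k$ is a multiple of $J$, with coefficient tending to $\langle J,S_k\rangle/w\le s_k/w$. Taking expectations in (6) gives $\mathbb EZ_{k+1}\succeq\gamma2^{-k-2}J$ for large $n$. In particular, Lemma 4.5(a) gives $\|S_{K_1+1}\|_{op}\le C(K_1+2)$ whp.

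Next, (6) implies
$$Z_{k+1}\succeq2^{-k}I-\tfrac16S_k-2(\mathcal P-\alpha)S_k .$$
Compress this by $\Pi_0$, and use (18) and Lemma 4.5(b). We obtain, whp,
$$\lambda_{\min}(Z_{k+1})\ge2^{-k-1}-\tfrac16\|S_k\|_{op}.$$
Thus $y_k=2^k\|S_k\|_{op}$ satisfies $y_{k+1}\le(y_k/3-1)_+$.

Starting from $y_{K_1+1}\le C2^{K_1+1}(K_1+2)$, this recursion gives two consecutive zeros by an index $K=O(K_1)$. Only finitely many events were used, so they hold simultaneously whp. The method therefore terminates. The bound on $K$ follows from Theorem 3.3 and Lemma 4.4. □

### 4.5 Optimality of the range

*Proof of Theorem 4.1(b).* We use the notation of Lemma 4.4. By (16), we can fix $\eta>0$ with $\gamma(\nu+4\eta)<(1-\alpha)a$.

Apply (17) to actual matrices: $\Xi_0=T$ and $\Xi_{k+1}=\Phi(\Xi_k)$. These sequences are tame and regular, and they converge in $\mathcal H_1$. Fix $k$ with $\|\Xi_k-\Xi_{k+1}\|\le\eta/2$. The matrix
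$$M_0=\alpha^{-1}\mathcal P\psi(\Xi_k)-(1-\alpha)aT$$
lies in the range of $\mathcal P$. Since $\psi(x)=(\theta-x)_+-\nu+(1-\alpha)x$,
$$M_0+\nu I=(\theta I-\Xi_k)_++(1-\alpha)(\Xi_k-\Xi_{k+1}).$$
Let $Z=M_0+(\nu+3\eta)J/w$. By Lemma 4.3 and $J\succeq wI$, we have $\|(Z-2\eta I)_-\|=0$. Put
$$M=Z+\alpha^{-1}\mathcal PZ_-+\eta J/w=Z_++\alpha^{-1}(\mathcal P-\alpha)Z_-+\eta J/w .$$
Then $\mathcal PM=M$, and Lemma 4.5(c) gives $\lambda_0(M)\ge\eta-o(1)$ whp. Moreover $\mathbb EM=(\nu+4\eta+o(1))J/w$, because $\langle J,M_0\rangle=0$ and $\|Z_-\|=0$. By Lemma 4.5(b), $M\succ O$ whp.

On the other hand,
$$\langle M,B\rangle=\gamma(\nu+4\eta)-(1-\alpha)a<0 .$$
The functions $\|M\pm B\|_F/\sqrt N$ are $O(1/N)$-Lipschitz in $G$. Gaussian concentration and polarization give $\mathrm{Tr}(MB)<0$ whp. A feasible $X$ would give $\mathrm{Tr}(MB)=\mathrm{Tr}(MX)\ge0$, so none exists. □

**Remark 4.6.** (Comparison with convergence in two iterations) For $X_0=\beta I$ with $\beta$ fixed, the condition in [13, Corollary 3.2] reads $E:=T+\beta I+(\gamma-\beta)J\succeq O$. If $\beta>\gamma$, then $\langle n\Pi_1,E\rangle<0$. If $\beta\le\gamma<2$, then $\langle(T+\gamma I)_-,E\rangle<0$ by Lemma 4.2(c). In both cases $\|E_-\|>0$, and by concentration the condition fails whp.

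## 5 Concluding remarks

For Gaussian forms, the fast convergence observed in [13] holds at every fixed positive distance from the SOS threshold. A bounded number of eigenvalue decompositions and index symmetrizations then produces an exact certificate.

The exponent 36 has not been optimized, and the constants do not predict practical iteration counts. The initial point (2) is used to obtain $R_1\succeq I$. The initial point $X_0=I$, $S_0=O$ of [13] need not satisfy this and is not covered. Neither are univariate trigonometric polynomials, for which the dependence on the degree remains to be determined.

## Appendix A: Proof for Lemma 4.2

Write $E\approx F$ if $\|E-F\|=0$. We use three facts about Wick products of independent standard Gaussians [11].

- Wick products of different degrees are orthogonal.
- A combination of degree $v$ with coefficient tensor $c$ has second moment $v!\|\mathrm{Sym}\,c\|_F^2$.
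- The product of two Wick products is a sum over partial matchings between their factors. Matched pairs are replaced by their covariances, and the remaining factors form a Wick product.

**Diagrams.** A *diagram* $\Gamma$ has $v\ge1$ vertices with $2d$ numbered slots each, and $d$ left and $d$ right terminals. Its edges form a perfect matching of the slots and terminals. Edges at terminals are *legs*. For a vertex set $U$, let $\partial U$ be the set of edges with exactly one end in $U$. We require
$$|\partial U|\ge2d\quad\text{for every nonempty }U.\tag{19}$$

Label the edges by $1,\dots,n$, so that each vertex selects an entry of $G$. The $n^d\times n^d$ matrix $M_\Gamma$ is indexed by the labels of the left and right legs. Its entry is $n^{-dv/2}$ times the sum, over the other labels, of the Wick product of the selected entries. Permuting terminals preserves (19). So does joining two diagrams in series, which we denote by $\Gamma\Gamma'$.

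A *head* is a vertex set $U$ that receives all left legs and has $|\partial U|=2d$. A diagram is *irreducible* if its only head is the whole vertex set. By (19), the complement of a proper head receives all right legs and is joined to the head by exactly $d$ edges. So a proper head splits the diagram into two diagrams in series, and transposition preserves irreducibility.

By submodularity of $|\partial\,\cdot\,|$ and (19), an intersection of heads is a head. There is thus a smallest head, the *first factor*. It is the only head that is irreducible as a diagram.

**Boundedness.** For every matrix $F$ with $n^d$ rows whose entries are polynomials in $G$ of degree at most $q$,
$$\mathbb E\|M_\Gamma F\|_F^2\le C_{\Gamma,q}\,\mathbb E\|F\|_F^2.\tag{20}$$
To see this, expand $F$ in Wick products with symmetric coefficients and use the product formula. The term in which a vertex set $U$ is matched applies a flattening of $\Gamma$, as in [1], to the coefficients of $F$. Its columns are indexed by the right terminals and the slots of $U$, and its rows by the other terminals and slots.

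Each of the $dv+d$ edges contributes an identity matrix if it crosses between the two sides, and a vector of norm $\sqrt n$ otherwise. With $c$ crossing edges, the flattening has norm $n^{(d-c)/2}$. If $U$ is empty or everything, then $c=d$. Otherwise, (19) for $U$ and its complement shows that at least $d$ edges join them. So $c\ge d$, which proves (20).

In particular, multiplication by $M_\Gamma$ on either side preserves $\approx$ between polynomial matrices of bounded degree.

**Product rule.** Let $\Gamma$ be irreducible with $v$ vertices. Let $\Gamma'=\Gamma_1\Gamma''$ have first factor $\Gamma_1$, with $M_{\Gamma''}$ read as the identity if $\Gamma'=\Gamma_1$. We claim that
$$M_\Gamma M_{\Gamma'}\approx M_{\Gamma\Gamma'}+C(\Gamma,\Gamma_1)M_{\Gamma''},\tag{21}$$
where $C(\Gamma,\Gamma_1)$ is a sum of at most $v!$ matrices that permute the tensor factors.

The empty matching contributes $M_{\Gamma\Gamma'}$. Consider a matching between nonempty sets $U$ in $\Gamma$ and $U'$ in $\Gamma'$. Identifying corresponding slots joins the edges of $\Gamma\Gamma'$ into paths and loops. Each loop contributes a factor $n$, and each path a Kronecker delta. The coefficient tensor of this term therefore has squared Frobenius norm $n^{d-e}$, where
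$$e=\sum_{\text{paths}}(\text{length}-1)+\sum_{\text{loops}}(\text{length}-2).$$

Suppose that $h$ of the $d$ edges between $\Gamma$ and $\Gamma'$ have both ends in $U\cup U'$. Only these can form loops of length one. The number of paths of length at least two is $(|\partial U|+|\partial U'|-2h)/2\ge2d-h$. Hence $e\ge2d-2h\ge0$. Terms with $e>0$ are $\approx0$.

If $e=0$, then all $d$ joining edges are loops of length one and $|\partial U|=|\partial U'|=2d$. Moreover, every other loop and every nontrivial path has length two. So $U$ is a head of the transpose of $\Gamma$, and hence is all of $\Gamma$. The set $U'$ is a head of $\Gamma'$, and the matching identifies it with the transpose of $\Gamma$, up to a permutation of the outgoing edges. It is therefore the first factor $\Gamma_1$.

Which matchings have $e=0$ thus depends only on $\Gamma$ and $\Gamma_1$. Each has $dv$ loops, which cancel the normalization $n^{-dv}$ of the matched vertices. This proves (21).

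**Regular sequences.** Let $\mathcal D$ be the span, with coefficients independent of $n$, of the diagram matrices and the permutations of tensor factors. By (20), (21) and induction, $\mathcal D$ agrees up to $\approx$ with the algebra generated by these permutations and the irreducible diagram matrices.

A product of $p$ generators from a fixed finite list is $\approx$ a sum of at most $C^p$ diagram or permutation matrices, and diagram matrices have mean zero. So the normalized expected trace of the product has a limit, of size $O(C^p)$.

Call $E\in\mathcal D$ *admissible* if it is symmetric and supported on $\mathrm{Sym}^d$. Its mean spectral distribution then converges in moments to a compactly supported law. Consequently, for Lipschitz $\varphi$, the sequence $\varphi(E)$ is a limit in $\|\cdot\|$ of polynomials in $E$.

Define the regular sequences as the symmetric sequences in the $\|\cdot\|$-closure of the sums
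$$E+\sum_{j\ge1}\zeta_jn^j\Pi_j,\qquad E\text{ admissible},\ \ \zeta_j\in\mathbb R.\tag{22}$$
Since $n^{2j}\mathrm{Tr}\,\Pi_j/N\to d!/(d-2j)!$, all inner products converge.

The bound on fourth moments and $\mathrm{Tr}(I-\Pi_0)=o(N)$ give $E\approx\Pi_0E\Pi_0$. Hence a piecewise linear $\varphi$ maps (22) to a sequence $\approx\varphi(E)+\sum_{j\ge1}\varphi(\zeta_jn^j)\Pi_j$, which is regular. The projection $\mathcal P$ maps diagram matrices to averages of diagram matrices. It maps $n^j\Pi_j$ to a convergent multiple of $J$, which is regular by (4). By continuity, the regular sequences are closed under both operations.

**Parts (a) and (b).** Let $\mathcal H_1$ and $\mathcal H_2$ be the closures of the admissible combinations of irreducible and of reducible diagram matrices, respectively. They are orthogonal to the deterministic space $\mathcal H_0$. They are orthogonal to each other by (21), whose right side has mean zero when $\Gamma'$ is reducible.

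The matrix $T$ is a combination of one-vertex diagrams, and
$$\|T\|^2=\lim\frac{(2d)!}{d!\,n^dN}\binom{n+2d-1}{2d}=1.$$
This proves (a).

For admissible $E$ we have $(\mathcal P-\alpha)E=\frac1{(2d)!}\sum_\pi\pi E$, where $\pi$ runs over the permutations that neither preserve nor exchange the sets of row and column indices. Such a $\pi$ makes every reducible diagram irreducible. Otherwise there would be proper heads $U$ and $U'$ for two crossing partitions of the legs. The four parts cut out by $U$ and $U'$ would each receive a leg, so by (19) their boundaries would total at least $8d$. But this total is at most $2d+2(d+d)=6d$. This proves (b).

**Part (c).** Let $X,X_1,\dots,X_m$ be admissible combinations of irreducible diagram matrices, and let $\diamond$ denote the multilinear extension of series composition. Permutations of tensor factors act trivially on $\mathrm{Sym}^d$. So (21) becomes
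$$X\,(X_1\diamond\cdots\diamond X_m)\approx X\diamond X_1\diamond\cdots\diamond X_m+\langle X,X_1\rangle\,X_2\diamond\cdots\diamond X_m .$$
The scalar is identified by taking $m=1$ and the expected trace.

Nonempty $\diamond$-products have mean zero. The displayed rule is that of a creation operator plus its adjoint on the full Fock space [14, Lecture 7], so the limiting joint moments are those of a semicircular system. In particular, a unit vector $X$ has limiting law $\sigma$, and for unit $X,X'$,
$$q_j(X)\approx X^{\diamond j},\qquad\langle q_j(X),q_l(X')\rangle=\delta_{jl}\langle X,X'\rangle^j .$$
Since $X^{\diamond j}\in\mathcal H_2$ for $j\ge2$, part (c) follows by expanding $\varphi$ in $L^2(\sigma)$ and by continuity in $X,X'$. □

## Appendix B: Proof for Lemma 4.5

As a function of $G$, the matrix $Z$ is $CLN^{-1/2}$-Lipschitz. Part (a) follows from Gaussian concentration on a $\frac14$-net of the unit sphere, which can be taken to have at most $9^N$ points.

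For (b), $\mathbb EZ$ commutes with $\Pi_0$. By (a) and (4), whp the off-diagonal block of $Z$ is $O(1)$ and the block on the range of $I-\Pi_0$ is at least $c'n$ for some $c'>0$. Completing the square gives (b).

For (c), the matrix $(\mathcal P-\alpha)\mathbb EZ_-$ is invariant. Its compression by $\Pi_0$ is thus a scalar, of absolute value at most $\|Z_-\|+o(1)\le\varepsilon+o(1)$.

It remains to bound $\|\Pi_0(\pi E)\Pi_0\|_{op}$ for $E=Z_--\mathbb EZ_-$ and each permutation $\pi$ occurring in $\mathcal P-\alpha$. Up to a factor 2, it suffices to bound $u^T(\pi E)v$ over at most $81^N$ fixed pairs of traceless unit tensors $u,v$. Writing $\bullet$ for the Frobenius inner product, we have
$$u^T(\pi E)v=H\bullet E,\qquad H=\hat u\otimes\hat v .$$
Here $\hat u$ and $\hat v$ are $u$ and $v$ reshaped as $n^i\times n^{d-i}$ and $n^{d-i}\times n^i$ matrices, for some $1\le i\le d-1$.

Let $r=\lceil\sqrt n\rceil$. Let $H'$ be the Kronecker product of the best rank-$r$ approximations of $\hat u$ and $\hat v$, and let $H''=H-H'$. Then
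$$\|H''\|_{op}\le r^{-1/2},\qquad H''H''^T\preceq HH^T,\qquad H''^TH''\preceq H^TH.\tag{23}$$

*The part $H'$.* Unit matrices of these shapes and of rank at most $r$ have nets of size $\exp(Crn^{d-1})$ [8]. Gaussian concentration and the net argument for bilinear forms give, whp and uniformly in $u,v$,
$$|H'\bullet E|\le CL\sqrt{rn^{d-1}/N}=o(1).$$

*The part $H''$.* Let $\chi$ equal 1 on $(-\infty,0]$, equal 0 on $[\eta,\infty)$, and be linear in between. For symmetric $Z$ and $Z'$, the block of $Z_--Z'_-$ between the positive spectral subspace of $Z$ and that of $Z'$ vanishes. Hence
$$|H''\bullet(Z_--Z'_-)|\le\|Z-Z'\|_F\big(\|\chi(Z)H''\|_F+\|H''\chi(Z')\|_F\big).$$
So the gradient of $H''\bullet E$ with respect to $G$ has norm at most $CLN^{-1/2}g$ almost everywhere, where
$$g=\|\chi(Z)H''\|_F+\|H''\chi(Z)\|_F .$$
By (23), $g$ is $CL/(\eta\sqrt{rN})$-Lipschitz in $G$.

Pisier's inequality [16] states that $\|F-\mathbb EF\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$ for Lipschitz functions $F$ of a standard Gaussian vector and $p\ge2$. Applying it twice with $p=N$ gives
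$$\|H''\bullet E\|_{L^N}\le CL\|g\|_{L^N}\le CL\,\mathbb Eg+\frac{CL^2}{\eta\sqrt r}.\tag{24}$$

We now bound $\mathbb Eg$. Since $\chi(x)\le(2\eta-x)_+/\eta$, invariance gives
$$\mathbb E\chi(Z)^2\preceq\big(\varepsilon^2/\eta^2+o(1)\big)\Pi_0+(I-\Pi_0).$$
Let $C_{jl}$ be the contraction of the $j$th and $l$th indices of $(\mathbb R^n)^{\otimes d}$. The operator $\sum_{j<l}C_{jl}^TC_{jl}$ preserves $\mathrm{Sym}^d$ and acts there as $\frac12\|x\|^2\nabla^2$. By (5), it dominates $n(I-\Pi_0)$.

If both indices come from $u$, or both from $v$, then $C_{jl}H=0$ because these tensors are traceless. Otherwise $\|C_{jl}H\|_F\le1$ by the Cauchy–Schwarz inequality. Therefore $\mathrm{Tr}((I-\Pi_0)HH^T)\le d^2/n$, and the same holds for $H^TH$. With (23), this gives $\mathbb Eg\le2\varepsilon/\eta+o(1)$, uniformly in $u,v$.

The right side of (24) is thus at most $CL\varepsilon/\eta+o(1)$. By Markov's inequality, $|H''\bullet E|$ exceeds 243 times this bound with probability at most $243^{-N}$. A union bound over the $81^N$ pairs proves (c). □
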